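\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\ou{\bar{u}}
\def\h{\hfill\square}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}

\begin{document}

\begin{center}
\vspace*{0.3in}
{\bf A SHORT CONVERGENCE PROOF FOR THE SMOOTHING ALGORITHM THAT PROJECTS ONTO A MINKOWSKI SUM}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}
{\bf Abstract.} Qin and An proposed the NESMINO algorithm for projecting a point onto a Minkowski sum of convex compact sets, with the iteration bound $O\big(\frac{1}{\sqrt{\epsilon}}\ln\frac{1}{\epsilon}\big)$. We give a short, self-contained proof of this bound. A three-line application of the projection inequality takes the place of the duality argument, and a one-step contraction takes the place of the convergence theorem for the fast gradient method. The proof covers the algorithm exactly as it was stated, although its momentum is based on an overestimated modulus of strong convexity. The bound always holds for the squared distance, and it holds for the distance itself when the point lies outside the sum. An example shows that this last condition, which is implicit in the original proof, cannot be dropped.

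\section{Introduction}

Let $\Omega_1,\ldots,\Omega_p$ be nonempty convex compact subsets of $\R^m$, and let $T_i(x)=A_ix+a_i$ be affine mappings from $\R^m$ to $\R^n$. The {\em Minkowski sum}
$$Q:=\sum_{i=1}^pT_i(\Omega_i)=\Big\{\sum_{i=1}^p(A_iw_i+a_i):\;w_i\in\Omega_i\Big\}$$
is convex and compact, so the {\em minimum norm problem}
\begin{equation}\label{prob}
\min\{\|y\|:\;y\in Q\}
\end{equation}
has exactly one solution $x^*$. A point $y\in Q$ with $\|y\|-\|x^*\|\le\epsilon$ is called an {\em $\epsilon$-approximate solution}.

The classical method for \eqref{prob} is due to Gilbert \cite{G}. It works with support points and has an $O(\frac1\epsilon)$ iteration bound. When projections onto the sets $\Omega_i$ are available, one can use block descent, as Won, Xu and Lange \cite{WXL} do, or apply FISTA \cite{BT} to the squared objective in the variables $w_i$, which takes $O(\frac1{\sqrt\epsilon})$ iterations. Qin and An \cite{QA} took a dual route. Their algorithm NESMINO smooths the Fenchel dual problem by Nesterov's technique \cite{N05} and runs a fast gradient method on the result. Their main theorem \cite[Theorem 6.4]{QA} states that it gives an $\epsilon$-approximate solution in $O\big(\frac{1}{\sqrt{\epsilon}}\ln\frac{1}{\epsilon}\big)$ iterations. All our references to \cite{QA} are to the arXiv version of January 2018.

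The proof in \cite{QA} has the same pattern as the double smoothing analysis of Devolder, Glineur and Nesterov \cite{DGN} and of Bo\c{t} and Hendrich \cite{BH}, the latter of whom obtained a bound of the same order for a wider class of problems. It starts from strong duality and Nesterov's theorem \cite[Theorem 2.2.3]{N04} on the fast gradient method. It then transfers the rate from the smoothed dual function to the nonsmooth one, estimates the dual gradient, and combines the two estimates into a bound on the primal error.

Two steps of that proof need care. First, the momentum of NESMINO is computed from the strong convexity modulus $2$, whereas the true modulus is $\frac12$. Nesterov's theorem therefore does not apply to the algorithm as stated. Linear convergence for every constant momentum in $(0,1)$ was proved recently by Li and Wang \cite{LW}, through a considerably longer analysis than we shall need. Second, the proof estimates $\|y\|^2-\|x^*\|^2$ and passes to $\|y\|-\|x^*\|$ by a division by $\|x^*\|$. This leads to two questions.

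Question 1: Can the bound be proved directly, without duality or a general convergence theorem, for both the stated and the corrected momentum?

Question 2: Does the bound on $\|y\|-\|x^*\|$ remain true when $x^*=0$?

We answer the first question in the affirmative. The main observation is Lemma \ref{key}: at every dual point, the projection inequality alone bounds the primal error in terms of the gradient. The nonsmooth dual problem is thus never needed, and it only remains to show that the gradient decays. We do so by a short Lyapunov argument of the kind used in \cite{Beck,ADLR,LW}. The answer to the second question is negative, however the smoothing parameter is chosen.

Section 2 fixes the notation and recalls the projection inequality. Section 3 states the algorithm and proves the decay of the gradient. The main theorem is proved in Section 4, and Section 5 settles Question 2.

\section{Tools of Euclidean Projection}

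We write $P_C$ for the Euclidean projection onto a nonempty closed convex set $C$. This mapping is continuous and satisfies the {\em projection inequality}
\begin{equation}\label{proj}
\la z-P_C(z),\,w-P_C(z)\ra\le0\quad\mbox{for all }w\in C.
\end{equation}
To treat the $p$ sets as one, put
$$\Omega:=\Omega_1\times\cdots\times\Omega_p,\qquad A:=[A_1\;\cdots\;A_p],\qquad a:=\sum_{i=1}^pa_i,$$
so that $Q=A\Omega+a$ and $P_\Omega$ acts blockwise by the $P_{\Omega_i}$. Put also
$$S:=\sum_{i=1}^p\|A_i\|^2,\qquad D:=\frac12\max_{w\in\Omega}\|w\|^2,$$
and note that $\|A^\top u\|^2\le S\|u\|^2$. There is nothing to prove if $Q$ is a single point. We exclude this case, so that $S,D>0$.

For a smoothing parameter $\mu>0$ and $u\in\R^n$, define
$$x(u):=P_\Omega\Big(\frac{A^\top u}{\mu}\Big),\qquad y(u):=Ax(u)+a\in Q,\qquad g(u):=y(u)+\frac u2.$$
In this notation \eqref{proj} reads
\begin{equation}\label{P}
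\la A^\top u-\mu x(u),\,w-x(u)\ra\le0\quad\mbox{for all }w\in\Omega.
\end{equation}

\section{The Smoothed Function and the Fast Gradient Method}

Let $L:=\frac S\mu+\frac12$ and
\begin{equation}\label{f}
f(u):=\max_{w\in\Omega}\Big\{\la u,Aw+a\ra-\frac\mu2\|w\|^2\Big\}+\frac14\|u\|^2 .
\end{equation}
Our $f$, $L$, $D$ are the $f_\mu$, $L_\mu$, $D_f$ of \cite{QA}. Completing the square shows that the maximum is attained at $w=x(u)$. The function $f-\frac14\|\cdot\|^2$ is convex, being a maximum of affine functions. It grows at most linearly, so the best modulus of strong convexity of $f$ is $\frac12$.

The next lemma is standard; compare \cite[Theorem 1]{N05} and \cite[Lemma 2.3]{BT}. We include its proof.

\begin{Lemma}\label{smooth}
Let $z,v\in\R^n$ and $v^+:=v-\frac1Lg(v)$. Then
\begin{gather}
\tfrac14\|z-v\|^2\le f(z)-f(v)-\la g(v),z-v\ra\le\tfrac L2\|z-v\|^2,\label{two}\\
f(v^+)\le f(v)-\tfrac1{2L}\|g(v)\|^2\le f(z)+\tfrac L2\|v-z\|^2-\tfrac L2\|v^+-z\|^2.\label{step}
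\end{gather}
\end{Lemma}
{\bf Proof.} Substituting $w=x(v)+d$ in the definition of $f(z)$ turns the middle term of \eqref{two} into
$$\tfrac14\|z-v\|^2+\max_{d\in\Omega-x(v)}\Big\{\la A^\top z-\mu x(v),d\ra-\tfrac\mu2\|d\|^2\Big\}.$$
The expression in braces vanishes at $d=0$. By \eqref{P} it is at most
$$\la A^\top(z-v),d\ra-\tfrac\mu2\|d\|^2\le\tfrac S{2\mu}\|z-v\|^2.$$
This proves \eqref{two}. The first inequality in \eqref{step} is the upper bound in \eqref{two} at $z=v^+$. After expanding $\|v^+-z\|^2$, the second becomes $f(v)\le f(z)+\la g(v),v-z\ra$, which follows from the lower bound. $\h$

\medskip
By \eqref{two}, $f$ is coercive and has gradient $g$. Hence it has a minimizer $\ou$, and $g(\ou)=0$ gives $\ou=-2y(\ou)\in-2Q$.

We state the algorithm with a parameter $\gamma$. The value $\gamma=2$ gives the algorithm of \cite{QA}, and $\gamma=\frac12$ gives Nesterov's momentum for the true modulus.

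\begin{center}
\begin{tabular}{|l|}
\hline
\multicolumn{1}{|c|}{\bf NESMINO}\\
\hline
{\small INPUT}: $u_0,v_0\in\R^n$, $\mu>0$, $\gamma\in[\frac12,2]$.\\[2pt]
Put $\beta:=(\sqrt L-\sqrt\gamma)/(\sqrt L+\sqrt\gamma)$.\\[2pt]
{\bf For} $k=0,1,2,\ldots$\\
\qquad $u_{k+1}:=v_k-\frac1Lg(v_k)$\\[2pt]
\qquad $v_{k+1}:=u_{k+1}+\beta(u_{k+1}-u_k)$\\[2pt]
{\small OUTPUT}: $y_k:=y(u_k)=\sum_{i=1}^p\big[A_iP_{\Omega_i}(A_i^\top u_k/\mu)+a_i\big]$.\\[2pt]
\hline
\end{tabular}
\end{center}

Both starting points lie within distance
$$R:=\max\{\|u_0\|,\|v_0\|\}+2\max_{y\in Q}\|y\|$$
of $\ou$, and $R$ does not depend on $\mu$. The hypothesis $L\ge2$ below holds for all small $\mu$.

\begin{Proposition}\label{decay}
If $L\ge2$, then $u_k\to\ou$ and
$$\|g(u_{k+1})\|^2\le5L^2R^2e^{-k/(8\sqrt L)}\quad\mbox{for all }k\ge0.$$
\end{Proposition}
{\bf Proof.} Put $\theta:=\frac1{8\sqrt L}$ and $\rho:=1-\theta$. Since $\frac12\le\gamma\le2\le L$, we have $\beta\ge0$ and $\frac1{2\sqrt L}\le1-\beta\le\frac3{\sqrt L}$. Hence
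\begin{equation}\label{par}
0\le\beta\le1-2\theta\le\rho^2\qquad\mbox{and}\qquad 2L(1-\beta)\theta\le\tfrac34\le\rho.
\end{equation}
We shall use only the recursion, Lemma \ref{smooth} and the convexity of $f-\frac14\|\cdot\|^2$. These are unaffected by translating the variable and adding a constant to $f$. We may therefore assume that $\ou=0$, $f(0)=0$ and $\|u_0\|,\|v_0\|\le R$. Define
$$E_k:=f(\rho u_k)+\tfrac L2\|v_k-\rho u_k\|^2.$$
With $\lambda:=\beta/\rho\in[\beta,\rho]$, the momentum step can be written as
$$v_{k+1}-\rho u_{k+1}=\lambda(u_{k+1}-\rho u_k)+(1-\lambda)\,\theta u_{k+1}.$$
The convexity of $\|\cdot\|^2$ and of $f-\frac14\|\cdot\|^2$ gives, respectively,
\begin{align*}
\tfrac L2\|v_{k+1}-\rho u_{k+1}\|^2&\le\rho\,\tfrac L2\|u_{k+1}-\rho u_k\|^2+\tfrac L2(1-\beta)\theta^2\|u_{k+1}\|^2,\\
f(\rho u_{k+1})&\le\rho f(u_{k+1})-\tfrac14\rho\theta\|u_{k+1}\|^2.
\end{align*}
Add these inequalities. By \eqref{par}, the terms in $\|u_{k+1}\|^2$ have a nonpositive sum. Using \eqref{step} with $v=v_k$ and $z=\rho u_k$, we obtain
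\begin{equation}\label{contr}
E_{k+1}\le\rho\Big(f(u_{k+1})+\tfrac L2\|u_{k+1}-\rho u_k\|^2\Big)\le\rho E_k.
\end{equation}
Thus $f(u_{k+1})\le E_k\le e^{-\theta k}E_0$, and $E_0\le\frac L2R^2+\frac L2(2R)^2=\frac52LR^2$ by \eqref{two}. Both claims follow, because $\frac14\|u\|^2\le f(u)$ by \eqref{two}, and $\|g(u)\|^2\le2Lf(u)$ by \eqref{step} and $f\ge0$. $\h$

\begin{Remark}{\rm
The quantity in parentheses in \eqref{contr} is a known Lyapunov function. It appears in Beck's proof \cite[Theorem 10.42]{Beck} for the classical momentum, and with a free parameter $\theta$ in Aujol, Dossal, Labarri\`ere and Rondepierre \cite[Section 5.1]{ADLR}. Li and Wang \cite{LW} also split the extrapolated point as a convex combination and absorb the remainder by strong convexity. Those works seek good constants in the rate. We need only the order $1/\sqrt L$, which allows the crude choice \eqref{par}.}
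\end{Remark}

\section{Convergence Rate for Minimum Norm Problems}

The following lemma is the only link we need between the iterates and problem \eqref{prob}.

\begin{Lemma}\label{key}
For every $u\in\R^n$,
$$\|y(u)\|^2-\|x^*\|^2\le\|g(u)\|^2+\tfrac12\mu D.$$
\end{Lemma}
{\bf Proof.} Write $x,y,g$ for $x(u),y(u),g(u)$. Choose $w\in\Omega$ with $x^*=Aw+a$, and put $e:=y-x^*=A(x-w)$. From $2y=2g-u$ and \eqref{P},
\begin{align*}
\|y\|^2-\|x^*\|^2&=2\la y,e\ra-\|e\|^2\\
&=2\la g,e\ra-\|e\|^2+\la A^\top u,w-x\ra\\
&\le\|g\|^2+\mu\la x,w-x\ra.
\end{align*}
Finally, $\la x,w-x\ra\le\frac14\|w\|^2\le\frac12D$. $\h$

\begin{Theorem}\label{main}
Let $\gamma\in[\frac12,2]$ and $u_0,v_0\in\R^n$. If $L\ge2$, the sequence $\{y_k\}\subset Q$ produced by {\rm NESMINO} converges, and for all $k\ge1$
\begin{equation}\label{bound}
\|y_k-x^*\|^2\le\|y_k\|^2-\|x^*\|^2\le5L^2R^2e^{-(k-1)/(8\sqrt L)}+\tfrac12\mu D.
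\end{equation}
Consequently, for any fixed $c\in(0,1]$, the following hold as $\epsilon\downarrow0$.\\
{\rm(i)} If $\mu=c\epsilon/D$, then $\|y_k\|^2-\|x^*\|^2\le\epsilon$ after $O\big(\frac1{\sqrt\epsilon}\ln\frac1\epsilon\big)$ iterations.\\
{\rm(ii)} If $x^*\ne0$ and $\mu=2c\|x^*\|\epsilon/D$, then $y_k$ is an $\epsilon$-approximate solution after $O\big(\frac1{\sqrt\epsilon}\ln\frac1\epsilon\big)$ iterations.\\
{\rm(iii)} If $x^*=0$ and $\mu=c\epsilon^2/D$, then $y_k$ is an $\epsilon$-approximate solution after $O\big(\frac1\epsilon\ln\frac1\epsilon\big)$ iterations.\\
In each case the conclusion holds for all later iterates and for their limit.
\end{Theorem}
{\bf Proof.} We have $y_k\to y(\ou)$ because $u_k\to\ou$. The first inequality in \eqref{bound} is equivalent to $\la x^*,y_k-x^*\ra\ge0$, which is \eqref{proj} for $C=Q$ and $z=0$. The second is Lemma \ref{key} combined with Proposition \ref{decay}.

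Now let $\mu=c\delta/D$ with $\delta>0$ small, so that $L=\frac{SD}{c\delta}+\frac12\ge2$. The right side of \eqref{bound} is at most $\delta$ whenever
$$k\ge1+8\sqrt L\,\ln\frac{10L^2R^2}{\delta},$$
and this threshold is $O\big(\frac1{\sqrt\delta}\ln\frac1\delta\big)$. Take $\delta=\epsilon$ for (i) and $\delta=\epsilon^2$ for (iii). For (ii), take $\delta=2\|x^*\|\epsilon$ and use $2\|x^*\|(\|y_k\|-\|x^*\|)\le\|y_k\|^2-\|x^*\|^2$. $\h$

\begin{Remark}{\rm
For $\gamma=2$ and $c=\frac16$, part (i) is the estimate ``$d_k\le\epsilon$'' in the proof of \cite[Theorem 6.4]{QA}, with the same $\mu$, and part (ii) is the conclusion drawn from it there. Since $c$ is free, a positive lower bound on $\|x^*\|$ is enough to choose $\mu$ in (ii).}
\end{Remark}

\section{An Illustrative Example}

We now answer Question 2. This section is not used in the proof of Theorem \ref{main}.

\begin{Example}{\rm
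Fix $q>2$. Take $p=1$, $m=n=2$, $a=0$ and
$$A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\Omega=\{(s,r):\;|r-1|^q\le s\le1\}.$$
Then $Q=[0,1]\times\{0\}$ and $x^*=0$. Run NESMINO from $u_0=v_0=0$ with any $\mu>0$ and any $\gamma\in[\frac12,2]$. We claim that, for $0<\epsilon\le2^{-q}$,
\begin{equation}\label{lower}
\|y_k\|\le\epsilon\quad\Longrightarrow\quad k+1\ge2^{-q-1}\epsilon^{-(1-1/q)}.
\end{equation}

Put $H_k:=f(u_k)+\frac L2\|v_k-u_k\|^2$. From $|\beta|\le1$ and \eqref{step} with $v=v_k$ and $z=u_k$, we get
$$H_{k+1}\le f(u_{k+1})+\tfrac L2\|u_{k+1}-u_k\|^2\le H_k.$$
Here $H_0=f(0)\le0$, while the choice $w=(0,1)$ in \eqref{f} shows that $f\ge-\frac\mu2$. Hence $\|u_{k+1}-u_k\|^2\le\mu/L\le\mu^2$, and so $A^\top u_k/\mu=(t,0)$ with $|t|\le k$.

Write $x(u_k)=(s,r)$ and suppose that $s=\|y_k\|\le\epsilon$. Then $r\ge1-\epsilon^{1/q}\ge\frac12$. Applying \eqref{P} to the point $(w_1,w_2):=(2^q\epsilon,\,1-2\epsilon^{1/q})\in\Omega$ gives the middle inequality in
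$$\tfrac12\epsilon^{1/q}\le r(r-w_2)\le(s-t)(w_1-s)\le(k+1)2^q\epsilon.$$
This proves \eqref{lower}.

Since $1-\frac1q>\frac12$, no choice of $\mu=\mu(\epsilon)$ extends Theorem \ref{main}(ii) to the case $x^*=0$. Since $q$ can be arbitrarily large, the factor $\frac1\epsilon$ in Theorem \ref{main}(iii) cannot be replaced by $\epsilon^{-\alpha}$ for any $\alpha<1$.}
\end{Example}

\section{Conclusions}

The iteration bound of Qin and An follows from the pointwise estimate of Lemma \ref{key} and the contraction \eqref{contr}. Both rest only on the projection inequality and elementary convexity. Fenchel duality, the nonsmooth dual function, its uniform approximation and estimate sequences are not needed. The same argument validates the momentum stated in \cite{QA}. When the origin lies in the sum, the bound continues to hold for the squared distance, while for the distance itself the worst-case exponent of $\frac1\epsilon$ is $1$.

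\begin{thebibliography}{99}

\bibitem{ADLR} J.-F. Aujol, C. Dossal, H. Labarri\`ere and A. Rondepierre, Heavy ball momentum for non-strongly convex optimization, arXiv:2403.06930 (2024).

\bibitem{Beck} A. Beck, {\em First-Order Methods in Optimization}, SIAM, Philadelphia, 2017.

\bibitem{BT} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183--202.

\bibitem{BH} R. I. Bo\c{t} and C. Hendrich, On the acceleration of the double smoothing technique for unconstrained convex optimization problems, arXiv:1205.0721 (2012).

\bibitem{DGN} O. Devolder, F. Glineur and Yu. Nesterov, Double smoothing technique for large-scale linearly constrained convex optimization, SIAM J. Optim. 22 (2012), 702--727.

\bibitem{G} E. G. Gilbert, An iterative procedure for computing the minimum of a quadratic form on a convex set, SIAM J. Control 4 (1966), 61--80.

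\bibitem{LW} H. Li and X. Wang, Linear convergence of Nesterov's acceleration for all momentum parameter, arXiv:2611.10205 (2026).

\bibitem{N04} Yu. Nesterov, {\em Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, Boston, 2004.

\bibitem{N05} Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005), 127--152.

\bibitem{QA} X. Qin and N. T. An, Smoothing algorithms for computing the projection onto a Minkowski sum of convex sets, arXiv:1801.08285 (2018).

\bibitem{WXL} J.-H. Won, J. Xu and K. Lange, Projection onto Minkowski sums with application to constrained learning, Proc. 36th International Conference on Machine Learning, PMLR 97 (2019), 3642--3651.

\end{thebibliography}

\end{document}
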